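# Early Stopping with Correlated Features: Double Descent That No Stepsizes Can Eliminate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In least squares with uncorrelated features, giving each feature its own stepsize removes epoch-wise double descent, and can lower the best early stopped risk by a factor as large as the number of features $d$. We ask how much of this survives when the features are correlated. We answer the question for covariance matrices with uniformly random eigenvectors, with stepsizes chosen after the covariance is revealed. We show that i) there are problems, with condition number independent of $d$, on which all stepsizes produce essentially the same risk curve up to a change of time, and this curve can have any prescribed number of descents; and ii) over all spectra and signal strengths, the largest factor by which $d$ tuned stepsizes improve the early stopped risk of gradient flow over a single stepsize is $(4+o(1))\log^2 d$.

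## 1 Introduction

A model trained by gradient descent on noisy labels fits both signal and noise, and its test error depends on how much of each has been fitted when training stops. If the signal comes first, the error is U-shaped in the training time. If part of the signal is fitted only after much of the noise, the error can fall, rise, and fall again. Nakkiran et al. [Nak+20] observed this *epoch-wise double descent* in deep networks.

Heckel and Yilmaz [HY21] proposed an explanation and a remedy. In linear regression with uncorrelated features, the risk is a sum of U-shaped curves, one per feature. Changing the stepsize of a feature shifts its curve in time. Suitable stepsizes therefore align all the minima, which removes the double descent and lowers the best early stopped risk. The authors point out that outside the diagonal case, the stepsize of one weight affects the updates of all the others.

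With correlated features there are still $d$ stepsizes for $d$ directions. One might thus expect that good stepsizes exist and are merely harder to find. In this paper we show that for most orientations of the covariance matrix they need not exist, and we determine how much the best stepsizes can gain.

### 1.1 Contributions

We draw the eigenvectors of the covariance uniformly at random. Our bounds hold with high probability for all stepsizes at once, so they cover stepsizes tuned to the covariance.

- First, we show that stepsizes have little control over the order in which eigendirections are learned (Theorem 2). As a consequence, there are problems whose test error has any given number of descents under every choice of stepsizes, even a choice based on the true parameter (Theorem 1).
- Second, we compare one tuned stepsize with $d$ tuned stepsizes. As in [HY21], the tuning may use the covariance, the noise level, and the signal strength in every eigendirection. The largest possible gain is at least $d$ for uncorrelated features. For a random orientation it is $(4+o(1))\log^2 d$, with matching upper and lower bounds (Theorem 3).

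In summary, the remedy relies on an alignment between the parameters and the eigenvectors of the covariance. Our results concern linear models and stepsizes that are fixed during training.

### 1.2 Related works

The closest work is [HY21], whose Proposition 1 gives the optimal stepsizes for a diagonal covariance. Later works study epoch-wise double descent in teacher-student models [Pez+22] and two-layer linear networks [OL24]. Stephenson and Lee [SL21] remove it by discarding principal components or by solving for the last layer. We know of no earlier result that rules out its elimination by stepsizes.

A second line of work compares estimators problem by problem. Ridge regression is dominated up to constants by principal component regression [Dhi+13] and by gradient flow [AKT19], and principal component regression dominates all monotone spectral filters [Kim+26]. Gradient descent with unequal stepsizes is not a spectral filter, so these comparisons do not apply to it. The optimal preconditioners and weighted penalties of [Ama+21, WX20] share the eigenvectors of the covariance. Asymptotically free sketches act like a change of the ridge parameter [PL23], but stepsizes tuned to the covariance need not be free of it.

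Optimal diagonal scaling has been studied for the condition number [Jam+20, Qu+22], and standard diagonal scalings can be counterproductive under correlations [HL23]. The condition number governs the speed of convergence. It determines neither the shape nor the minimum of the risk curve.

Our proofs use known tools. Lemma 2 is a version of the erasure robustness of random frames [FM12, Wan18], and Lemma 4 is a restricted isometry bound proved by the net argument of [Bar+08]. Writing a flat vector as a mixture of sparse ones is a device from [CZ14]. Averaging over the signs of the signal is common in risk lower bounds [TB23].

## 2 Early-stopped least squares with correlated features

### 2.1 Data model and risk

We observe $n$ independent examples from the model $y=\langle x,\theta^*\rangle+z$, where $x\sim\mathcal N(0,\Sigma)$ and $z\sim\mathcal N(0,\sigma^2)$ are independent and $\sigma>0$. Write
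$$\Sigma=USU^T,\qquad S=\operatorname{diag}(s_1,\dots,s_d),\quad s_1\ge\dots\ge s_d\ge0,\qquad b=S^{1/2}U^T\theta^*.$$
The eigenvectors $u_1,\dots,u_d$ are the columns of $U$, and $b_i^2$ is the signal strength along $u_i$. Uncorrelated features correspond to $U=I$. A *random orientation* is a matrix $U$ drawn from the Haar measure on the orthogonal group. The risk of a parameter $\theta$ is $R(\theta)=\sigma^2+\|\Sigma^{1/2}(\theta-\theta^*)\|^2$.

### 2.2 The early-stopped estimate and its risk

Gradient descent with positive stepsizes $D=\operatorname{diag}(\eta_1,\dots,\eta_d)$ is
$$\theta^0=0,\qquad \theta^{t+1}=\theta^t-\frac1nD\sum_{i=1}^n x_i\big(\langle x_i,\theta^t\rangle-y_i\big).$$
For a diagonal matrix $W$, let
$$M(W)=S^{1/2}U^TWUS^{1/2}.$$
We call $D$ *admissible* if $\|M(D)\|\le1$. For $U=I$ this is the stepsize condition of [HY21]. Their risk expression, less the constant $\sigma^2$, generalizes to
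$$\bar R(D,t)=\|P_tb\|^2+\frac{\sigma^2}{n}V_t,\qquad P_t=(I-M(D))^t,\qquad V_t=\operatorname{tr}\big[(I-P_t)^2\big].\tag{1}$$
The first term is the bias and the second is the variance. We think of $V_t$ as the number of dimensions fitted after $t$ iterations.

For a fixed design with empirical covariance $\Sigma$, of any rank, (1) is exactly the expected in-sample excess risk. Indeed, $\frac1n\sum_i x_iz_i$ is then distributed as $US^{1/2}g$ with $g\sim\mathcal N(0,\frac{\sigma^2}nI)$, and the recursion gives $S^{1/2}U^T(\theta^t-\theta^*)=-P_tb+(I-P_t)g$. For a random design, the following perturbation bound relates (1) to the test error. Here $\mathbb E_z$ averages over the label noise.

**Lemma 1.** *Let $s_d>0$ and $n\ge100d$. With probability at least $1-2e^{-d/2}$ over the training features, for all $\theta^*$, all admissible $D$, and all $t$,*
$$\big|\mathbb E_zR(\theta^t)-\sigma^2-\bar R(D,t)\big|\le c\sqrt{d/n}\,\big(\|b\|^2+\sigma^2d/n\big),$$
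*where $c$ is a numerical constant.*

## 3 Double descent that stepsizes cannot eliminate

We take geometrically decaying eigenvalues. We describe the signal by a function $F$, where $F(\xi)$ is the signal strength outside the leading $\xi d$ eigendirections.

**Theorem 1.** *Let $F\colon[0,1]\to[0,\infty)$ be continuous and strictly decreasing with $F(1)=0$, and let $\epsilon>0$. There is a constant $C=C(F,\epsilon)$ such that the following holds whenever $\kappa,\,d,\,n/d\ge C$. Let $U$ be a random orientation, and set*
$$s_i=\kappa^{-i/d},\qquad b_i^2=\frac{\sigma^2d}{n}\Big(F\big(\tfrac{i-1}d\big)-F\big(\tfrac id\big)\Big).$$
*With probability at least $1-3e^{-d/2}$ over $U$ and the training features, for all admissible stepsizes and all $t$,*
$$\left|\frac{\mathbb E_zR(\theta^t)-\sigma^2}{\sigma^2d/n}-\big(\xi_t+F(\xi_t)\big)\right|\le\epsilon,$$
*where $\xi_t=V_t/d$ increases from $\xi_0=0$ to $1$ in steps of size at most $\epsilon$.*

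The stepsizes thus determine only the pace at which the curve $\xi+F(\xi)$ is traversed. They cannot skip part of it, and they change the heights of its peaks and valleys by a negligible amount.

**Any number of descents:** For an integer $q\ge2$, choose
$$F(\xi)=1-\xi-\frac{\sin^2(\pi q\xi)}{\pi q},\qquad \epsilon=\frac1{20q}.$$
The curve $\xi+F(\xi)$ is $1$-Lipschitz and has $q$ valleys of depth $1/(\pi q)>4\epsilon$. Hence the test error falls and rises at least $q$ times for every admissible choice of stepsizes. With the same $S$ and $b$ but with $U=I$, the stepsizes of [HY21, Proposition 1] make (1) U-shaped.

**The order of learning:** Theorem 1 follows from a statement about arbitrary spectra.

**Theorem 2.** *For every $\epsilon\in(0,1)$ there is a constant $K=e^{O(1/\epsilon)}$ with the following property. Let $d\ge12/\epsilon$ and let $U$ be a random orientation. With probability at least $1-e^{-d}$, for all spectra with $s_d>0$, all admissible stepsizes, all $t$, and all $k\in\{1,\dots,d\}$:*

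*i) If $V_t\ge k+\epsilon d$, then $\|P_tb\|\le\epsilon\|b\|$ for every $b$ supported on $\{i:s_i\ge Ks_k\}$.*

*ii) If $V_t\le k-\epsilon d$, then $\|P_tb-b\|\le\epsilon\|b\|$ for every $b$ supported on $\{i:s_i\le s_k/K\}$.*

Once slightly more than $k$ dimensions are fitted, all directions with eigenvalue well above $s_k$ have been learned. While slightly fewer are fitted, all directions with eigenvalue well below $s_k$ are almost untouched. The constant $K$ is large and we have not optimized it, but it does not depend on $d$.

**Intuition for Theorem 2:** In a random orientation, any $k+\epsilon d$ features carry a constant share of every vector in the leading $k$-dimensional eigenspace. Whichever features receive the large stepsizes, training them also trains the dominant directions. This gives i). Part ii) is the same statement for $M(D)^{-1}$, which has the same form as $M(D)$ with the order of the directions reversed.

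## 4 The gain from tuning the stepsizes

We now allow arbitrary spectra and signals, and ask by what factor stepsizes can lower the best early stopped risk.

**Tuning model:** We work with the risk expression (1) in the gradient flow limit of small stepsizes, where it depends only on $W=tD$. The optimal stepsizes of [HY21] depend on the signal through the strengths $b_i^2$. We grant the same information, together with full knowledge of $U$, $S$ and $\sigma$, and average the risk over independent uniform signs of the $b_i$. This gives
$$\mathcal R(W)=\sum_{j=1}^d b_j^2\,\|e^{-M(W)}e_j\|^2+\frac{\sigma^2}{n}V(W),\qquad V(W)=\operatorname{tr}\big[(I-e^{-M(W)})^2\big].$$
The averaging changes nothing if $U=I$ or if all stepsizes are equal. Define
$$\mathcal R_{\rm one}=\inf_{\tau>0}\mathcal R(\tau I),\qquad \mathcal R_{\rm all}=\inf_{W\succ0\text{ diagonal}}\mathcal R(W),\qquad G(U)=\sup_{S,\ b\ne0}\frac{\mathcal R_{\rm one}}{\mathcal R_{\rm all}}.$$
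For uncorrelated features, $G(I)\ge d$. To see this, let $s_d>0$ and $b=\beta e_d$ with $\beta\to\infty$. Training only the last feature gives $\mathcal R_{\rm all}\le\sigma^2/n$, whereas $\mathcal R_{\rm one}\to\sigma^2d/n$.

**Theorem 3.** *Let $U$ be a random orientation and let $\epsilon\in(0,1)$.*

*i) With probability at least $1-3/d$, for all spectra and all signals,*
$$\mathcal R_{\rm one}\le\Big((4+\epsilon)\log^2\frac dr+C_\epsilon\Big)\mathcal R_{\rm all},\qquad r=\max\Big\{1,\frac{n\mathcal R_{\rm all}}{\sigma^2}\Big\},$$
*where $C_\epsilon$ depends only on $\epsilon$.*

*ii) Let $k=k(d)$ be integers with $\log^3d\le k=o(d)$. There are spectra of rank $k$ and signals, not depending on $U$, for which $\mathcal R_{\rm one}\ge(4-\epsilon)\log^2(d/k)\,\mathcal R_{\rm all}$ with probability tending to one as $d\to\infty$.*

*In particular, $G(U)/\log^2d\to4$ in probability.*

The theorem makes no assumption on the condition number or on the signal-to-noise ratio. If $d$ is polynomial in $n$, then tuning all stepsizes cannot change the exponent of a polynomial rate. If $\mathcal R_{\rm one}$ is a constant fraction of $\sigma^2d/n$, then i) shows that the gain is bounded by a constant.

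**Intuition for the constant:** Fix the average stepsize. Direction $j$ is initially learned at speed $s_j\sum_\ell\eta_\ell u_{j,\ell}^2$. The largest squared entries of $u_j$ are about $2\log d$ times the average one. Placing the stepsizes on those features speeds up direction $j$ by the factor $2\log d$ relative to the others. The variance of a barely fitted direction is quadratic in time, so stopping that much earlier saves a factor $4\log^2d$. Part i) shows that nothing does better, including very large stepsizes on a few features and cancellations between correlated features.

**Finite stepsizes:** Let $c=2\log2$. For $\lambda\in[0,1/2]$ we have $(1-\lambda)^t\ge e^{-ct\lambda}$ and $1-(1-\lambda)^t\ge(1-e^{-ct\lambda})/c$. Since $c^2<2$, the sign average of $\bar R(D,t)$ is at least $\mathcal R(ctD)/2$ whenever $\|M(D)\|\le1/2$. Such stepsizes gain at most a further factor of two.

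**The role of the signs:** Stepsizes that depend on the signs can encode $\theta^*$ itself, so the averaging in Theorem 3 is needed. Let $\sigma^2/n=1$, $S=\operatorname{diag}(s,1,\dots,1)$ and $\theta^*=\beta u_1+\sqrt d\,u_2$, where $\beta$ is so large that $\sqrt d\,|u_{2,\ell}|\le\beta|u_{1,\ell}|/3$ for all $\ell$. The weights $w_\ell=\sqrt s\,\theta^*_\ell/(\Sigma\theta^*)_\ell$ lie in $(0,2/\sqrt s]$ and give $M(W)b=\sqrt s\,b$. By interlacing, all but one eigenvalue of $M(W)$ are at most $2/\sqrt s$. The risk at this particular $\theta^*$ therefore tends to $1$ as $s\to\infty$. A single stepsize has risk at least $de^{-2\tau}+d(1-e^{-\tau})^2\ge d/2$. Theorems 1 and 2, in contrast, allow the stepsizes to depend on $\theta^*$ arbitrarily.

## Appendix A. Proof of Theorem 1

Choose units in which $\sigma^2d/n=1$, so that $\|b\|^2=F(0)$. We apply Theorem 2 with a small parameter $\delta$ in place of $\epsilon$. Let $p,\gamma,K$ be the corresponding constants of Appendix B, and assume $d\ge12/\delta$ and $\kappa^{\delta/2}\ge K$.

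**Value of the risk:** Fix $D$ and $t$, and write $\xi=\xi_t$. Split $b=b'+b''+b'''$, where $b'$ keeps the entries with $i\le(\xi-3\delta)d$ and $b'''$ keeps those with $i\ge(\xi+3\delta)d$.

If $b'\ne0$, then $k=\lfloor(\xi-\delta)d\rfloor$ exceeds every index in its support by at least $\delta d$. Theorem 2 i) gives $\|P_tb'\|\le\delta\|b\|$. Likewise, if $b'''\neq0$, part ii) with $k=\lceil(\xi+\delta)d\rceil$ gives $\|P_tb'''-b'''\|\le\delta\|b\|$. Since $\|P_t\|\le1$,
$$\big|\|P_tb\|-\|b'''\|\big|\le2\delta\|b\|+\|b''\|.$$
By uniform continuity of $F$, both $\|b''\|^2$ and $\|b'''\|^2-F(\xi)$ tend to zero with $\delta$, uniformly in $\xi$ and $d\ge12/\delta$. For small $\delta$ we obtain $|\bar R(D,t)-\xi-F(\xi)|\le\epsilon/2$. By Lemma 1, passing to the test error costs at most another $\epsilon/2$ once $n/d$ is large.

**Size of the steps:** Let $1\ge\lambda_1\ge\dots\ge\lambda_d>0$ be the eigenvalues of $M(D)$. Then $V_t$ increases from $0$ to $d$, and $V_{t+1}-V_t\le2\sum_i\lambda_i$. The two bounds (4) of Lemma 3, for $j=2p+1$ and $j=1$, give
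$$\lambda_{2p+1}\le\gamma^{-4}\lambda_1\,s_{2p+1}/s_1\le\gamma^{-4}\kappa^{-\delta/2}\le\delta.$$
As $2p\le\delta d$, it follows that $\xi_{t+1}-\xi_t\le4\delta$. Taking $\delta\le\epsilon/4$ completes the proof. ∎

### A.1 Proof of Lemma 1

Let $\hat\Sigma$ be the empirical covariance and let $\Delta=5\sqrt{d/n}\le1/2$. With probability at least $1-2e^{-d/2}$, the singular values of an $n\times d$ standard Gaussian matrix lie within $2\sqrt d$ of $\sqrt n$ [Wai19, Theorem 6.1]. On this event $(1-\Delta)\Sigma\preceq\hat\Sigma\preceq(1+\Delta)\Sigma$.

Put $H=D^{1/2}\Sigma D^{1/2}$ and $v=D^{-1/2}\theta^*$, so that $\|H^{1/2}v\|=\|b\|$. Then (1) reads
$$\bar R(D,t)=v^T(I-H)^tH(I-H)^tv+\frac{\sigma^2}n\operatorname{tr}\psi(H)^2,\qquad\psi(\lambda)=1-(1-\lambda)^t.\tag{2}$$
By the fixed design formula, replacing $H$ with $\hat H=D^{1/2}\hat\Sigma D^{1/2}$ in (2) gives $\mathbb E_z\|\hat\Sigma^{1/2}(\theta^t-\theta^*)\|^2$. The eigenvalues of $\hat H$ lie in $[0,3/2]$, so this quantity is $O(\|b\|^2+\sigma^2d/n)$. It equals $\mathbb E_zR(\theta^t)-\sigma^2$ up to a factor $1+O(\Delta)$. It remains to bound the effect of the replacement.

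For the variance, the ordered eigenvalues of $H$ and $\hat H$ agree up to factors $1\pm\Delta$. On $[0,3/2]$, both $|\psi(\lambda)|$ and $\lambda|\psi'(\lambda)|$ are at most $3/2$. The trace therefore changes by $O(\Delta d)$.

For the bias, replace the $2t+1$ factors in (2) one at a time, from left to right. Each replacement contributes a term $\pm v^Tf(\hat H)(\hat H-H)g(H)v$ for some polynomials $f,g$. Its absolute value is at most
$$\Delta\|H^{1/2}f(\hat H)v\|\,\|H^{1/2}g(H)v\|\le\sqrt3\,\Delta\,\|f(\hat H)\|\,\|g(H)\|\,\|b\|^2.$$
For the middle factor, both norms are at most $1$. For each of the other $2t$ factors, one of $f,g$ has the form $\lambda(1-\lambda)^{t'}$ with $t'\ge t$, which is at most $1/t$ in absolute value on $[0,3/2]$. The other is bounded by $1$. The total change is at most $3\sqrt3\,\Delta\|b\|^2$. ∎

## Appendix B. Proof of Theorem 2

Set
$$p=\lfloor\epsilon d/3\rfloor\ge\epsilon d/4,\qquad\gamma=\tfrac12\,100^{-4/\epsilon},\qquad K=18\gamma^{-4}\epsilon^{-3}.$$
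Here and in Appendix C we use the formula for the optimal value of a ridge problem:
$$b^T(I+M(W))^{-1}b=\min_{v\in\mathbb R^d}\ \|b-S^{1/2}U^Tv\|^2+v^TW^{-1}v.\tag{3}$$
The proof rests on two lemmas.

**Lemma 2.** *With probability at least $1-e^{-d}$, every submatrix $U_{\mathcal I,\mathcal J}$ with $|\mathcal I|\ge|\mathcal J|+p$ satisfies $\|U_{\mathcal I,\mathcal J}\,y\|\ge\gamma\|y\|$ for all $y$.*

**Lemma 3.** *Suppose $U$ has this property, and let $S,W\succ0$. Let $w_{(1)}\ge\dots\ge w_{(d)}$ be the sorted diagonal of $W$, and let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $M(W)$. Whenever the indices are in range,*
$$\mu_j\ge\gamma^2s_jw_{(j+p)},\qquad\mu_j\le\gamma^{-2}s_jw_{(j-p)}.\tag{4}$$
*Moreover, if $k+2p\le d$ and $b$ is supported on $\{1,\dots,k\}$, then*
$$b^T(I+M(W))^{-1}b\le\gamma^{-4}\big(1+\mu_{k+2p}^{-1}\big)\,s_k\,b^TS^{-1}b.\tag{5}$$

The case $t=0$ is trivial, so let $t\ge1$ and $W=tD$. For $\lambda\in[0,1]$ and $\mu=t\lambda$,
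$$\frac{\mu}{1+\mu}\le1-(1-\lambda)^t\le\min\{1,\mu\}\le\frac{2\mu}{1+\mu}.\tag{6}$$

**Part i):** By (6), $k+3p\le V_t\le k+2p+d\mu_{k+2p}$, so $\mu_{k+2p}\ge\epsilon/4$. Also by (6), $P_t^2\preceq(I+M(W))^{-1}$. Hence (5) gives
$$\|P_tb\|^2\le\gamma^{-4}(1+4/\epsilon)\|b\|^2/K\le\epsilon^2\|b\|^2.$$

**Part ii):** Let $j=k-2p$, which is at least $p$. By (6), $j-p\ge V_t\ge j(1-2/\mu_j)$, so $\mu_j\le2j/p\le8/\epsilon$.

The inverse $M(W)^{-1}=S^{-1/2}U^TW^{-1}US^{-1/2}$ has the form required by Lemma 3 once the columns of $U$ are listed in reverse order. Apply (5) to it with $d+1-k$ in place of $k$. The eigenvalue appearing in (5) is then $1/\mu_j$. With (6) we obtain
$$\|(I-P_t)b\|^2\le2\,b^T\big(I+M(W)^{-1}\big)^{-1}b\le2\gamma^{-4}(1+8/\epsilon)\frac{b^TSb}{s_k}\le\epsilon^2\|b\|^2.$$
This proves the theorem. ∎

### B.1 Proof of Lemma 2

Let $\zeta$ be uniform on the unit sphere, let $|\mathcal I|=a$, and let $\mathbb B^a$ denote the unit ball of $\mathbb R^a$. Within $\mathbb B^d$, the cone over $\{\|\zeta_{\mathcal I}\|\le2\gamma\}$ is contained in $2\gamma\mathbb B^a\times\mathbb B^{d-a}$. Since $\mathbb B^a\times\mathbb B^{d-a}\subset\sqrt2\,\mathbb B^d$, comparing volumes gives
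$$\mathbb P(\|\zeta_{\mathcal I}\|\le2\gamma)\le2^{d/2}(2\gamma)^a.$$
If the claim fails for $(\mathcal I,\mathcal J)$, then $\|U_{\mathcal I,\mathcal J}\,y\|\le2\gamma$ for some $y$ in a fixed $\gamma$-net of the unit sphere, of size at most $(3/\gamma)^{|\mathcal J|}$. This has probability at most $6^d2^{d/2}(2\gamma)^p$. A union bound over at most $4^d$ pairs gives $34^d\cdot100^{-d}\le e^{-d}$. ∎

### B.2 Proof of Lemma 3

Let $\mathcal I$ index the $j+p$ largest entries of $W$. For $y$ supported on $\{1,\dots,j\}$,
$$y^TM(W)y\ge w_{(j+p)}\|(US^{1/2}y)_{\mathcal I}\|^2\ge\gamma^2w_{(j+p)}s_j\|y\|^2.$$
The Courant–Fischer theorem gives the first bound in (4). The second is the first applied to $M(W)^{-1}$.

For (5), let $\mathcal I$ index the $k+p$ largest entries of $W$. By the property in Lemma 2, there is a vector $v$ supported on $\mathcal I$ with $\langle u_i,v\rangle=b_i/\sqrt{s_i}$ for all $i\le k$ and $\|v\|^2\le\gamma^{-2}b^TS^{-1}b$. For this $v$, the objective in (3) is at most $(s_k+1/w_{(k+p)})\|v\|^2$. Finally, (4) gives $1/w_{(k+p)}\le\gamma^{-2}s_k/\mu_{k+2p}$. ∎

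## Appendix C. Proof of Theorem 3

Choose units in which $\sigma^2/n=1$. Write $1_{\mathcal J}$ for the diagonal projection onto the coordinates in $\mathcal J$. Let $\Lambda(m)=m\log(ed/m)$, which is increasing on $(0,d]$. Part i) uses the randomness of $U$ only through the next lemma.

**Lemma 4.** *With probability at least $1-3/d$, the following holds for all $j$, all sets $\mathcal J$ of any size $m\ge1$, and all $A=U\operatorname{diag}(a)U^T$ with $1\ge a_1\ge\dots\ge a_d\ge0$:*
$$\sqrt d\,\|1_{\mathcal J}u_j\|\le\sqrt m+\sqrt{2\Lambda(m)+6\log d},$$
$$\|dA_{\mathcal J\mathcal J}-\operatorname{tr}(A)I\|\le11\sqrt{\operatorname{tr}(A)\Lambda(m)}+28\Lambda(m).$$

The main step is a deterministic comparison. A single stepsize matches the bias of $W$ in every eigendirection at once, at a controlled cost in variance.

**Lemma 5.** *For each $\epsilon\in(0,1)$ there is an $L_0$ such that the following holds on the event of Lemma 4. Let $W\succ0$, let $r\ge\max\{1/4,V(W)\}$, and suppose that $L=\log(d/r)\ge L_0$. Then there is a $\tau\in(0,\infty]$ with*
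$$e^{-\tau s_j}\le\|e^{-M(W)}e_j\|\ \text{ whenever }s_j>0,\qquad V(\tau I)\le(2+2\epsilon)^2rL^2.$$

To deduce i), fix $W$ and let $\rho=\mathcal R(W)\ge V(W)$. There are three cases.

- If $\rho<1/4$, then $e^{-M(W)}\succeq I/2$. Letting $\tau\to0$ gives $\mathcal R_{\rm one}\le\|b\|^2\le4\rho$.
- If $\log(d/\rho)<L_0$, then letting $\tau\to\infty$ gives $\mathcal R_{\rm one}\le d\le e^{L_0}\rho$.
- Otherwise, Lemma 5 with $r=\rho$ gives $\mathcal R_{\rm one}\le\big(1+(2+2\epsilon)^2\log^2(d/\rho)\big)\rho$.

In the last case, $\log(d/\rho)\le\log(d/\max\{1,\rho\})+\log4$. Letting $\rho$ decrease to $\mathcal R_{\rm all}$ and rescaling $\epsilon$ proves i).

Part ii) is proved in Section C.3. The limit of $G(U)$ follows from i), and from ii) with $k=\lceil\log^3d\rceil$.

### C.1 Proof of Lemma 4

Let $\zeta$ be uniform on the unit sphere of $\mathbb R^d$, let $\Pi$ be an orthogonal projection of rank $k$, and set $Z=d\|\Pi\zeta\|^2$. Writing a standard Gaussian vector as $g=\|g\|\zeta$ shows that $Z=\mathbb E[\|\Pi g\|^2\mid\zeta]$. By Jensen's inequality, the moment generating function of $Z$ is dominated by that of $\chi^2_k$. The Chernoff bounds of [LM00, Lemma 1] therefore apply to $Z$:
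$$\mathbb P\big(Z\ge k+2\sqrt{kx}+2x\big)\le e^{-x},\qquad\mathbb P\big(Z\le k-2\sqrt{kx}\big)\le e^{-x}.\tag{7}$$
There are at most $e^{\Lambda(m)}$ sets of size $m$. For the first claim, use (7) with $k=m$ and $x=\Lambda(m)+3\log d$. A union bound over $j$, $m$ and $\mathcal J$ gives failure probability at most $1/d$.

For the second claim, let $\Pi_k=\sum_{i\le k}u_iu_i^T$. For each $\mathcal J$, take a $1/4$-net of the unit vectors supported on $\mathcal J$, of size at most $9^m$. For each net point $v$, apply (7) to $d\,v^T\Pi_kv$ with $x=\Lambda(m)+m\log9+3\log d\le7\Lambda(m)$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. So with probability at least $1-2/d$, for all $k$ and $\mathcal J$,
$$\|d(\Pi_k)_{\mathcal J\mathcal J}-kI\|\le11\sqrt{k\Lambda(m)}+28\Lambda(m).$$
Now write $A=\sum_kc_k\Pi_k$ with $c_k=a_k-a_{k+1}\ge0$ and $a_{d+1}=0$. Then $\sum_kc_k\le1$ and $\sum_kkc_k=\operatorname{tr}A$, so $\sum_kc_k\sqrt k\le\sqrt{\operatorname{tr}A}$. Summing over $k$ gives the claim. ∎

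### C.2 Proof of Lemma 5

The symbols $o(\cdot)$ and $O(\cdot)$ refer to $L\to\infty$ with $\epsilon$ fixed, uniformly in all other quantities. We take $L_0$ large enough for the finitely many estimates below.

**Choice of the stopping time:** Let $N=(2+2\epsilon)^2rL^2$. If $\Sigma$ has rank at most $N$, take $\tau=\infty$. Otherwise choose $\tau$ so that the numbers $a_i=\min\{1,\tau s_i\}$ satisfy $\sum_ia_i^2=N$. Then $V(\tau I)\le N$, and it remains to compare the biases.

Replacing $(S,W)$ with $(\tau S,W/\tau)$ leaves $M=M(W)$ unchanged, so we may assume $\tau=1$. Let $A=U\operatorname{diag}(a)U^T$, so that $A\preceq\Sigma$ and $A\preceq I$. The matrix $M$ has the same eigenvalues as $W^{1/2}\Sigma W^{1/2}$. This matrix dominates $W^{1/2}AW^{1/2}$, which has the same eigenvalues as $A^{1/2}WA^{1/2}$. Hence, for every $0\preceq W'\preceq W$,
$$\text{the eigenvalues }\beta_i\text{ of }A^{1/2}W'A^{1/2}\text{ satisfy }\sum_i(1-e^{-\beta_i})^2\le r.\tag{8}$$

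**Scales:** Let $T=\operatorname{tr}A\in[N,d]$, and set
$$m=\lceil T/L^{3/2}\rceil,\qquad\omega=\frac1{(2+\epsilon)L},\qquad h=\frac{\omega d}m.$$
Since $T/L^{3/2}\ge4r\sqrt L\ge\sqrt L$, we have $m=(1+o(1))T/L^{3/2}$ and $r=o(m)$. It follows that
$$\frac{hT}d=(1+o(1))\frac{\sqrt L}{2+\epsilon},\qquad\Lambda(m)\le m(L+1)=o(T).$$
Moreover $\log(ed)=1+L+\log r=O(rL)$, which is both $o(mL)$ and $o(N)$. Lemma 4, applied to $A$ and to $A^2$, now gives for all $j$, all $\ell$, and all $|\mathcal J|\le m$,
$$\|1_{\mathcal J}u_j\|^2\le(2+o(1))\frac{mL}d,\qquad\Big\|A_{\mathcal J\mathcal J}-\frac TdI\Big\|=o\Big(\frac Td\Big),\qquad(A^2)_{\ell\ell}=(1+o(1))\frac Nd.\tag{9}$$
It also gives $\|1_{\mathcal J}u_j\|^2=O(rL/d)$ when $|\mathcal J|\le2r$.

**Few stepsizes are large:** Let $\mathcal I=\{\ell:w_\ell>h\}$, and choose $\mathcal J\subset\mathcal I$ of size $\min\{|\mathcal I|,m\}$. By (9), the matrix $A^{1/2}(h1_{\mathcal J})A^{1/2}$ has $|\mathcal J|$ eigenvalues of order $\sqrt L$. Then (8) gives $|\mathcal J|\le2r$. As $2r<m$, we conclude that $|\mathcal I|\le2r$.

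**The remaining stepsizes have a small sum:** Let $W'$ be any diagonal matrix with entries in $[0,h]$ and trace at most $\omega d=hm$. The vertices of the polytope $\{v\in[0,1]^d:\sum_\ell v_\ell\le m\}$ are indicator vectors. So $W'$ is a convex combination of matrices $h1_{\mathcal J}$ with $|\mathcal J|\le m$, and (9) yields
$$\|A^{1/2}W'A^{1/2}\|\le\sqrt L,\qquad u_j^TW'u_j\le\frac{2+o(1)}{2+\epsilon}.\tag{10}$$

We claim that $W_0=W1_{\mathcal I^c}$ has trace less than $\omega d$, so that (10) holds for $W_0$. Suppose not. Scale $W_0$ down to a matrix $W'$ of trace $\omega d$, and let $B=A^{1/2}W'A^{1/2}$. By (9),
$$\operatorname{tr}(AB)=\operatorname{tr}(A^2W')=(1+o(1))\,\omega N=(1+o(1))\frac{(2+2\epsilon)^2}{2+\epsilon}\,rL.$$
Split $B=B_1+B_2$ spectrally, where $B_1$ carries the eigenvalues that are at most $L^{-1/8}$. By (8), $\|B_1\|_F^2\le(1+o(1))r$ and $B_2$ has rank $O(rL^{1/4})$. By (10), $\operatorname{tr}B_2=O(rL^{3/4})$. Since $\|A\|_F^2=N$ and $A\preceq I$,
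$$\operatorname{tr}(AB)\le\|A\|_F\|B_1\|_F+\operatorname{tr}B_2\le(2+2\epsilon+o(1))\,rL.$$
The two displays contradict each other for large $L$, which proves the claim.

**No direction can be isolated:** Fix $j$. For $v\in\mathbb R^d$, define $y,\nu\ge0$ by
$$y=|\langle u_j,v\rangle|,\qquad\nu^2=v^TW^{-1}v+\sum_{i\ne j}s_i\langle u_i,v\rangle^2.$$
We show that $y\le\nu$. Split $v=v'+v''$ with $v'=1_{\mathcal I}v$. Then $v''=W_0^{1/2}W^{-1/2}v$, so (10) gives
$$|\langle u_j,v''\rangle|\le\sqrt{\frac{2+o(1)}{2+\epsilon}}\;\nu,\qquad\|A^{1/2}v''\|\le L^{1/4}\nu.$$
Since $a_j\le1$ and $a_i\le s_i$, we have $\|A^{1/2}v\|\le y+\nu$. Hence $\|A^{1/2}v'\|\le y+\nu+L^{1/4}\nu$. Using $|\mathcal I|\le2r$, the middle estimate in (9), and $T\ge N$,
$$|\langle u_j,v'\rangle|\le\|1_{\mathcal I}u_j\|\,\|v'\|\le O\big(\sqrt{rL/T}\big)\|A^{1/2}v'\|\le O(L^{-1/4})(y+\nu).$$
Adding the two contributions gives $y\le\big(\sqrt{2/(2+\epsilon)}+o(1)\big)\nu+o(1)\,y$. Thus $y\le\nu$ for large $L$.

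**Comparing the biases:** By (3),
$$e_j^T(I+M)^{-1}e_j\ge\min_{y\ge0}\big[(1-\sqrt{s_j}\,y)^2+y^2\big]=\frac1{1+s_j}.$$
The function $\varphi(x)=e^{2-2/x}$ is increasing and convex on $(0,1]$, since $\varphi''(x)=4\varphi(x)(1-x)/x^4$. Also $e^{-2M}=\varphi((I+M)^{-1})$. Jensen's inequality for the spectral measure of $e_j$ gives
$$\|e^{-M}e_j\|^2\ge\varphi\Big(\frac1{1+s_j}\Big)=e^{-2s_j}.$$
This proves the lemma. ∎

### C.3 Proof of part ii)

Now $o(\cdot)$ refers to $d\to\infty$. Fix a small $\delta>0$. Let $L=\log(d/k)$ and $m=\lceil ke^{3\sqrt L}\rceil$, so that $L\to\infty$ and $\log(d/m)=(1+o(1))L$. Take
$$s_1=\sqrt L/\delta,\qquad s_2=\dots=s_k=1,\qquad s_i=0\ \text{ for }i>k,\qquad b=\sqrt k\,e^{\sqrt L}\,e_1.$$

**One stepsize:** For $\tau\le\delta$ the bias is at least $k$. For $\tau\ge\delta$ the variance is at least $k(1-e^{-\delta})^2$. Hence $\mathcal R_{\rm one}\ge k(1-e^{-\delta})^2$.

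**Selecting the features:** Let $\mathcal I$ index the $m$ entries of $u_1$ that are largest in absolute value. Put $\alpha=\|1_{\mathcal I}u_1\|^2$ and $Q=[u_2,\dots,u_k]$. With probability tending to one,
$$\alpha\ge(2-o(1))\frac{mL}d,\qquad\|1_{\mathcal I}Q\|^2\le(1+o(1))\frac md,\qquad\|Q^T1_{\mathcal I}u_1\|^2\le\frac{L\alpha k}d.\tag{11}$$

For the first bound, write $u_1=g/\|g\|$ with $g$ standard Gaussian. Choose $x$ with $\mathbb P(|g_1|\ge x)=2m/d$, so that $x^2=(2+o(1))L$. The number of entries with $|g_\ell|\ge x$ is binomial with mean $2m\to\infty$. With probability tending to one it is at least $m$, and $\|g\|^2=(1+o(1))d$.

For the other two bounds, condition on $u_1$, so that $Q$ is a uniformly random orthonormal frame in $u_1^\perp$. For a unit vector $y$ we have $\|1_{\mathcal I}Qy\|\le\|\Pi Qy\|$, where $\Pi$ projects onto the range of $(I-u_1u_1^T)1_{\mathcal I}$, of dimension at most $m$. Apply (7) in dimension $d-1$, with $x=2k\log(3L)=o(m)$, to each point of a $1/L$-net of size at most $(3L)^k$. This gives the second bound. The third is Markov's inequality, because the conditional expectation of its left side is at most $\alpha k/d$.

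**Tuned stepsizes:** Let $W=\delta(1+\delta)\alpha^{-1}1_{\mathcal I}$ and $M=M(W)$. By continuity, $\mathcal R_{\rm all}\le\mathcal R(W)$ even though $W$ has zero entries.

By interlacing and (11), all eigenvalues of $M$ except the largest are at most $(1+o(1))\delta(1+\delta)/(2L)$. Since $M$ has rank at most $k$ and $k/L^2\to\infty$,
$$V(W)\le(1+o(1))\frac{k\,\delta^2(1+\delta)^2}{4L^2}.$$

For the bias, note that $M_{11}=(1+\delta)\sqrt L$. By (11),
$$\frac{\|Me_1-M_{11}e_1\|^2}{M_{11}^2}=\frac{\|Q^T1_{\mathcal I}u_1\|^2}{s_1\alpha^2}\le\frac km\le e^{-3\sqrt L}.$$
Convexity of the exponential gives $|e^{-x}-e^{-a}|\le|x-a|/a$ for $x\ge0$ and $a>0$. Applying this to the eigenvalues of $M$ with $a=M_{11}$ shows that $\|e^{-M}e_1\|\le e^{-M_{11}}+e^{-3\sqrt L/2}$. The bias is therefore at most
$$k\big(e^{-\delta\sqrt L}+e^{-\sqrt L/2}\big)^2=o(k/L^2).$$

Combining these estimates,
$$\frac{\mathcal R_{\rm one}}{\mathcal R_{\rm all}}\ge(4-o(1))\,L^2\left(\frac{1-e^{-\delta}}{\delta(1+\delta)}\right)^2.$$
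The last factor tends to one as $\delta\to0$. Choosing $\delta$ small in terms of $\epsilon$ proves ii). ∎
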